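# Equilibrium selection in network games with limited information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When players see only a random sample of their neighbors, best-response dynamics can move between equilibria. Cao, Sánchez and Zhang (2026) left open which equilibrium prevails. We prove a selection inequality that holds at a fixed noise level, does not involve the population size, and requires no potential function. If an action has a uniform advantage in odds in individual revisions, in the sense of generalized risk dominance, then each player's long-run odds of playing it are at least as large. Consequently, suppose that every conformist has a linear surplus of stubborn neighbors playing one action over her rebel and opposing stubborn neighbors. Then conformists adopt that action with probability tending to one as the expected sample size grows, on every network and under both synchronous and asynchronous updating. For asynchronous updating and large degrees, this condition is sharp, apart from equality, when both states in which all rebels oppose all conformists are stable. With a smaller surplus, the stubborn majority still wins on well-mixed networks, while some clustered networks with the same homophily indices select neither consensus. For coordinators with heterogeneous thresholds, large degrees and positive shares of both kinds of stubborn neighbors, synchronous updating gives every player a sharp tipping point. An asynchronous example shows that better information can reverse the selection.

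**Keywords:** Network games, Limited information, Equilibrium selection, Risk dominance

**JEL:** C72, C73, D83, D85

## 1 Introduction

### 1.1 Research background

Network games with coordinating players usually have many equilibria. Evolutionary game theory chooses among them by adding noise to best responses and asking where the stationary distribution concentrates (Kandori et al., 1993; Young, 1993). On arbitrary networks, two approaches dominate. One fixes the population and lets the noise vanish, and it does not guarantee that any given noise level is small enough for all population sizes. The other uses logit noise in a potential game, where the stationary distribution is explicit.

Neither approach covers the limited-information model of Cao, Sánchez and Zhang (2026), hereafter CSZ. There, a revising player observes each neighbor with probability $q$ and best responds to her sample. The noise is fixed, the dynamics is generally not reversible, and an edge between a conformist and a rebel is a game of matching pennies. The simulations of CSZ suggest that long-run frequencies lie near a stable fixed point of a planar differential equation built from homophily indices. They leave open what happens when that equation has several stable fixed points.

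### 1.2 Our contribution

Our main result is a selection theorem for general noisy revision rules (Theorem 1). Say that two profiles *cover* a group if every member plays action 1 in at least one of them. Suppose that members always choose 1 with positive probability. Suppose also that, at any two covering profiles, the geometric mean of a member's odds of choosing 1 is at least $K\ge1$. Then her long-run odds of playing 1 are at least $K$. The constant is optimal. Nothing is assumed about the network or about the players outside the group.

We use this inequality and complementary arguments to address the question of CSZ.

- **Arbitrary networks.** Suppose that every conformist has degree at least $d\ge1/q$. Suppose that her stubborn neighbors playing 1 outnumber her rebel and other stubborn neighbors by a fraction $\varepsilon$ of her degree. Then she plays 0 with stationary probability at most $e^{-\varepsilon\sqrt{qd}/8}$, in either update mode (Theorem 2 and Corollary 1).
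- **Sharpness.** Consider asynchronous updating, large degrees and positive homophily indices that hold player by player. Suppose that both states in which all rebels oppose all conformists are stable. If the rebel share exceeds the stubborn imbalance, the indices no longer determine the outcome. Well-mixed networks select the side of the stubborn majority (Theorem 3), while certain clustered networks select neither consensus (Theorem 4).
- **Heterogeneous thresholds.** Consider coordinators with large degrees, thresholds bounded away from 0 and 1, and positive shares of stubborn neighbors of both kinds. Under synchronous updating, each player's long-run action switches sharply as all thresholds are shifted together (Theorem 5). In an asynchronous example, raising $q$ reverses the selected equilibrium (Proposition 1).

### 1.3 Related literature

The closest work is Peski (2010), extended to heterogeneous behavioral rules by Newton (2021). Peski introduced the comparison of covering profiles and used it to prove stochastic stability of risk-dominant conventions on arbitrary networks. Those results take the vanishing-noise limit in a fixed population. Theorem 1 turns a quantitative form of the same hypothesis into a bound at positive noise, uniformly over all populations.

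For logit choice on undirected networks (Blume, 1993), such a bound follows from correlation inequalities for the Ising model (Griffiths, 1967). Kreindler and Young (2014) obtain network-independent bounds, including bounds on speed, when the payoff advantage is large enough for the given noise. We allow any positive advantage but do not bound the speed. We know of no earlier selection theorem for nonreversible dynamics that is uniform over networks for an arbitrarily small advantage.

Sampling best response in a well-mixed continuum is studied by Oyama et al. (2015), and large deviations in well-mixed populations by Sandholm and Staudigl (2018). Mean-field approximations on general networks, such as Sridhar and Kar (2021), concern bounded time intervals. Vanelli et al. (2025) and Pei et al. (2026) give existence conditions for equilibria when coordination and anti-coordination coexist.

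Our proof applies to the entire history of revisions an inequality that goes back to Moore and Shannon (1956). The version for logistic variables is a case of the isoperimetric results of Bobkov (1996), and we include its short proof. Theorem 3 follows the radius–coradius idea of Ellison (2000).

### 1.4 Paper structure

Section 2 sets out the model. Section 3 treats arbitrary networks, Section 4 the case in which rebels can outweigh the stubborn imbalance, and Section 5 heterogeneous thresholds. Section 6 discusses extensions and limitations. Proofs are in the Appendix.

## 2 Model

### 2.1 Players and revisions

Players occupy the nodes of a finite undirected network and choose actions in $\{0,1\}$. Player $i$ has neighborhood $N_i$ and degree $n_i$. The *stubborn* players in $S_0$ and $S_1$ always play 0 and 1, respectively. The remaining players are *flexible*, and a profile $x$ lists their actions.

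A revising player observes each neighbor independently with probability $q\in(0,1)$. Suppose that she sees $k$ neighbors playing 1 and $l$ playing 0. A *coordinator* with threshold $\tau_i\in(0,1)$ chooses 1 if $k>\tau_i(k+l)$ and 0 if $k<\tau_i(k+l)$. An *anti-coordinator* does the opposite. In case of equality, which includes the empty sample, both keep their current action. *Conformists* ($C$) and *rebels* ($R$) are coordinators and anti-coordinators with threshold $1/2$. This is the model of CSZ with a common observation probability and with thresholds expressed in terms of action 1.

At each step a set of flexible players revises, independently given the current profile. These sets are independent and identically distributed, are independent of the samples, and contain each flexible player with positive probability. Their law is the *update mode* and their sequence is the *schedule*. The mode is *asynchronous* if one uniformly chosen player revises, and *synchronous* if all do.

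Let $G_i(x)$ be the probability that $i$ chooses 1 when she revises at $x$. Write $\operatorname{logit}p=\log\frac p{1-p}$ and $\Lambda=\operatorname{logit}^{-1}$.

### 2.2 Homophily indices

Suppose that all flexible players are conformists or rebels. The network *has indices $h$* if every player of type $X\in\{C,R\}$ has a fraction $h_{XY}$ of her neighbors in $Y\in\{C,R,S_0,S_1\}$. CSZ define the indices as population averages, so ours is a stronger requirement. The *stubborn imbalance* is
$$b=h_{CS_1}-h_{CS_0}.$$

By Table 1 of CSZ, both states in which all rebels oppose all conformists are stable fixed points of their planar equation exactly when
$$h_{CC}>h_{CR}+|b|,\qquad h_{RC}>h_{RR}+|h_{RS_1}-h_{RS_0}|. \tag{1}$$
We use their equation only to interpret our results.

## 3 Selection on arbitrary networks

### 3.1 A selection inequality

In this subsection the choice probabilities $G_i$ are arbitrary. Profiles $x,x'$ *cover* a set $U$ of flexible players if $x_j+x'_j\ge1$ for every $j\in U$.

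**Theorem 1.** *Let $K\ge1$. Suppose that for every $i\in U$ the function $G_i$ is positive and*
$$G_i(x)\,G_i(x')\ \ge\ K^2\,(1-G_i(x))\,(1-G_i(x'))\quad\text{whenever }x,x'\text{ cover }U. \tag{2}$$
*Then, in every update mode, every stationary distribution $\pi$ satisfies*
$$\pi(x_i=1)\ge\frac K{1+K}\qquad\text{for all }i\in U.$$

The constant rule $G_i\equiv K/(1+K)$ attains the bound. In general, (2) allows $G_i$ to be extremely small when most players choose 0, so that consensus on 0 can last a very long time. The theorem says that no network can make such episodes occupy more than a fraction $1/(1+K)$ of a member's time.

The proof (Appendix, section S1B) rests on the following comparison.

**Lemma 1.** *Fix a schedule and an initial profile. Let $t\ge0$, and let $\varphi_i:\{0,1\}^U\to\mathbb R$ be nondecreasing functions with*
$$\operatorname{logit}G_i(x)\ge\varphi_i(x_U)+t\qquad\text{for all }i\in U\text{ and all }x.$$
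*Let $X$ be the process governed by $G$. Let $Y$ be the process on $U$ with choice probabilities $\Lambda(\varphi_i)$, the same schedule and the same initial actions. If $i\in U$ has revised by time $T$, then*
$$\operatorname{logit}\mathbb P(X_i(T)=1)\ge\operatorname{logit}\mathbb P(Y_i(T)=1)+t.$$

Ordinary monotone coupling gives this inequality without the final $+t$. The lemma shows that the advantage survives any number of revisions in full. Under (2), we can take $t=\log K$ and a process $Y$ that treats the two actions symmetrically.

### 3.2 Limited information

For a set $U$ of coordinators, define the *surplus* of $i\in U$ by
$$\sigma_i=|N_i\cap S_1|-|N_i\setminus(U\cup S_1)|.$$
Every neighbor outside $U\cup S_1$ is thus counted as an opponent.

**Theorem 2.** *Let $U$ be a set of coordinators in an arbitrary network, and let $\pi$ be a stationary distribution in any update mode.*

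*(i) If $\tau_j\le1/2$ and $\sigma_j\ge1$ for all $j\in U$, then every $i\in U$ satisfies*
$$\pi(x_i=0)\le\max_{j\in U}\left(1-\frac q{\sqrt{1+12n_jq(1-q)}}\right)^{\sigma_j/2}.$$

*(ii) For every $q$ and all $\alpha,\varepsilon\in(0,1/2)$ there are $c>0$ and $d_0$, depending only on these parameters, with the following property. Suppose that every $j\in U$ has $\tau_j\le1/2-\varepsilon$, $\sigma_j\ge0$, $|N_j\cap S_1|\ge\alpha n_j$ and $n_j\ge d\ge d_0$. Then $\pi(x_i=0)\le e^{-cd}$ for all $i\in U$.*

In part (i) the advantage of action 1 comes from stubborn neighbors, and in part (ii) it comes from payoffs. The proof is in section S1D.

Part (i) is also informative at bounded degree. If degrees are at most $\Delta$, its bound is at most $\sqrt{(1+6\Delta)(1-q)}$. A surplus of one neighbor therefore gives selection as $q\to1$, uniformly in the population size.

**Corollary 1.** *Suppose that all flexible players are conformists or rebels, and that every conformist has $n_i\ge d\ge1/q$ and*
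$$|N_i\cap S_1|-|N_i\cap S_0|-|N_i\cap R|\ge\varepsilon n_i$$
*for some $\varepsilon>0$. Then, in every update mode, each conformist plays 0 with stationary probability at most $e^{-\varepsilon\sqrt{qd}/8}$. In particular, this holds with $\varepsilon=b-h_{CR}$ on every network with such degrees whose indices satisfy $b>h_{CR}$.*

Thus, when $|b|>h_{CR}$ and samples are large, the selected action does not depend on the network, the information level, the update mode or the rebels' indices. The bistable example in Figure 3B of CSZ has $h_{CS_0}=0.3$ and $h_{CS_1}=h_{CR}=0.1$. For these indices and large samples, the corollary selects action 0.

## 4 When rebels can outweigh the stubborn imbalance

Throughout this section updating is asynchronous, $q$ is fixed, and all eight indices are positive. The stationary distribution is then unique.

### 4.1 Well-mixed networks

A network with indices $h$ is *$\eta$-mixed* if the following holds for all $X,Y\in\{C,R\}$ and every $W\subseteq Y$: all but $\eta|X|$ players $i\in X$ satisfy
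$$\left|\frac{|N_i\cap W|}{n_i}-h_{XY}\frac{|W|}{|Y|}\right|\le\eta.$$
This is the usual expansion property of random block networks of large degree.

Let $y_0$ be the largest $y\in[0,1]$ with $h_{RS_1}+h_{RR}y\le1/2$, or 0 if there is none. It is the mean-field equilibrium fraction of rebels playing 1 when all conformists play 0. Define
$$M_0=h_{CC}+h_{CR}(1-2y_0)-b,\qquad M_1=h_{CC}-h_{CR}+b.$$
Here $M_0$ is the margin by which a conformist's neighbors favor 0 in that state. Likewise, $M_1$ is the margin for 1 when all conformists play 1 and all rebels play 0.

**Theorem 3.** *Suppose that $M_1>\max(M_0,0)$. For every $\varepsilon>0$ there are $\eta>0$ and $d_0$ with the following property. Consider an $\eta$-mixed network with indices $h$, in which conformists have a common degree $d\ge d_0$ and rebels a common degree $d'\ge d_0$. The expected stationary fraction of conformists playing 0 is at most $\varepsilon$.*

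Under (1) we have $y_0=1$, and the hypothesis reduces to $b>0$. Any positive imbalance then wins, for every $q$. The theorem also applies when $M_0\le0<M_1$. In that case consensus on 1 prevails over any interior fixed point or limit cycle of the planar equation. The proof is in section S1E.

### 4.2 Clustered networks

Put
$$\theta_-=\frac{1/2-h_{RS_1}-h_{RR}}{h_{RC}},\qquad\theta_+=\frac{1/2-h_{RS_1}}{h_{RC}}.$$
Under (1), $0<\theta_-<\theta_+<1$.

**Theorem 4.** *Suppose that the indices are rational, that (1) holds, and that $|b|<h_{CR}$. For every $\varepsilon>0$ and $d_0$ there is a network with indices $h$, in which all flexible players have degree at least $d_0$, such that every conformist satisfies*
$$\theta_--\varepsilon\le\pi(x_i=1)\le\theta_++\varepsilon.$$

In the construction (section S1F), many separate cliques of conformists share the same rebels. Each clique eventually follows the rebels, while the rebels oppose the cliques as a whole. This feedback keeps the population divided.

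Hence, under (1), the boundary for selection of a consensus on all networks is exactly $|b|=h_{CR}$. If also $h_{CC}>h_{RR}$, the planar equation has no stable fixed point with divided conformists. The stationary frequency in Theorem 4 is then far from every stable fixed point.

## 5 Heterogeneous thresholds

Theorem 2 requires a group whose members all lean toward the same action. Without a common direction, limited information can still make long-run behavior almost deterministic.

**Theorem 5.** *For every $q$, $\alpha\in(0,1/2)$ and $\varepsilon>0$ there are $c>0$ and $d_0$ with the following property. Consider any network whose flexible players are coordinators of degree at least $d\ge d_0$, each with at least a fraction $\alpha$ of her neighbors in each of $S_0$ and $S_1$. Give player $i$ the threshold $\tau_i-\beta$, where $\beta$ ranges over a compact interval $\mathcal B$ on which all thresholds lie in $[\alpha,1-\alpha]$. Let $\pi_\beta$ be the stationary distribution under synchronous updating. Then each coordinator has a tipping point $\beta_i\in\mathcal B$ such that*
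$$\pi_\beta(x_i=1)\le e^{-cd}\ \text{ if }\beta<\beta_i-\varepsilon,\qquad\pi_\beta(x_i=0)\le e^{-cd}\ \text{ if }\beta>\beta_i+\varepsilon.$$

For $\beta$ uniform on $\mathcal B$, play therefore differs from the deterministic profile $(\mathbf 1\{\beta>\beta_i\})_i$ on an expected fraction of at most $2\varepsilon/|\mathcal B|+e^{-cd}$ of the coordinators. This holds however many equilibria the game has.

Once thresholds differ from $1/2$, the information level can determine the outcome even on a complete network.

**Proposition 1.** *There is $w>0$ with the following property. Consider the complete network on $n$ players with $\lfloor(1/5-2w)n\rfloor$ players in $S_1$, $\lfloor5wn\rfloor$ coordinators of threshold $1/5$, and the rest in $S_0$. Under asynchronous updating, as $n\to\infty$, the stationary fraction of coordinators playing 1 converges in probability to 1 if $q=1/2$. It converges to 0 for every fixed $q$ sufficiently close to 1.*

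Theorem 1 of CSZ converts this game into a game of conformists with the same best responses under complete information. In the converted game the surplus is $wn+O(1)$, so Theorem 2 selects action 1 for every fixed $q$. Their equivalence therefore does not extend to long-run behavior under limited information. Both results of this section are proved in section S1G.

## 6 Discussion

### 6.1 Concluding remarks

A uniform advantage in individual revisions persists in the long run on every network. Under limited information, stubborn neighbors supply such an advantage once their imbalance exceeds the share of rebels. Below that boundary, networks with identical homophily indices can behave differently.

### 6.2 Extensions: other noise and more actions

Theorem 1 is not specific to sampling. Suppose that player $i$ chooses 1 when
$$\sum_jw_{ij}(2x_j-1)+a_i+\xi>0.$$
Here the weights $w_{ij}\ge0$ need not be symmetric, and $a_i\ge a>0$. The shock $\xi$ is drawn afresh from a positive, symmetric, log-concave density $f$ with distribution function $F$.

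Monotonicity of the hazard rate gives $(\operatorname{logit}F)'\ge2f(0)$. At two covering profiles the weighted sums add up to at least 0. Since $\operatorname{logit}F$ is odd, (2) holds with $K=e^{2f(0)a}$. In particular, under probit choice each player uses the risk-dominant action with probability tending to one as the noise vanishes, uniformly over all directed networks.

Theorem 1 also holds, with the same proof, for arbitrary finite action sets with a distinguished action 1. One reads $x_U$ as the vector of indicators of that action.

### 6.3 Limitations

Our results concern stationary distributions, and the time needed to approach them can be very long. The bounds require large samples or nearly complete information, and they are weak at the degree 16 simulated by CSZ.

The question of CSZ is not settled in every case. We do not treat $|b|=h_{CR}$ on arbitrary networks. On well-mixed networks, Theorem 3 gives only a sufficient condition when rebels are divided at a competing fixed point. Finally, Lemma 1 is conditional on the schedule, and we do not know whether Theorem 5 holds under asynchronous updating.

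## References

Blume, L. E., 1993. The statistical mechanics of strategic interaction. *Games and Economic Behavior* 5, 387–424.

Bobkov, S., 1996. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability* 24, 35–48.

Cao, W., Sánchez, A., Zhang, B., 2026. Network games with heterogeneous players. arXiv:2607.05932.

Efron, B., Stein, C., 1981. The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Ellison, G., 2000. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies* 67, 17–45.

Griffiths, R. B., 1967. Correlations in Ising ferromagnets. II. External magnetic fields. *Journal of Mathematical Physics* 8, 484–489.

Kandori, M., Mailath, G. J., Rob, R., 1993. Learning, mutation, and long run equilibria in games. *Econometrica* 61, 29–56.

Kreindler, G. E., Young, H. P., 2014. Rapid innovation diffusion in social networks. *Proceedings of the National Academy of Sciences* 111 (Suppl. 3), 10881–10888.

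Moore, E. F., Shannon, C. E., 1956. Reliable circuits using less reliable relays. *Journal of the Franklin Institute* 262, 191–208.

Newton, J., 2021. Conventions under heterogeneous behavioural rules. *Review of Economic Studies* 88, 2094–2118.

Oyama, D., Sandholm, W. H., Tercieux, O., 2015. Sampling best response dynamics and deterministic equilibrium selection. *Theoretical Economics* 10, 243–281.

Pei, S., Cao, W., Zhang, B., 2026. Equilibria in heterogeneous multi-strategy network games. arXiv:2607.10997.

Peski, M., 2010. Generalized risk-dominance and asymmetric dynamics. *Journal of Economic Theory* 145, 216–248.

Sandholm, W. H., Staudigl, M., 2018. Sample path large deviations for stochastic evolutionary game dynamics. *Mathematics of Operations Research* 43, 1348–1377.

Sridhar, A., Kar, S., 2021. Mean-field approximations for stochastic population processes with heterogeneous interactions. arXiv:2101.09644.

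Vanelli, M., Arditti, L., Como, G., Fagnani, F., 2025. On signed network games with binary actions. arXiv:2505.09799.

Young, H. P., 1993. The evolution of conventions. *Econometrica* 61, 57–84.

# Appendix

## S1 Theoretical analysis

### A. Proof of Lemma 1

Attach an independent variable $Z_k$ with distribution function $\Lambda$ to each of the finitely many revisions made in $U$ up to time $T$. For $r\ge0$, define $Y^r$ by letting the reviser $j$ choose 1 exactly when
$$\varphi_j(Y^r)+r+Z_k>0,$$
where $Y^r$ is evaluated just before the step. Then $Y^0$ has the law of $Y$.

Construct $X$ by letting $j\in U$ choose 1 exactly when $\operatorname{logit}G_j(X)+Z_k>0$, with independent randomness for players outside $U$. Since each $\varphi_j$ is nondecreasing, induction gives $X_U\ge Y^t$ at all times.

The same induction shows that $Y^r_i(T)=\Psi((Z_k+r)_k)$ for a nondecreasing function $\Psi$ with values in $\{0,1\}$. This function depends on each argument only through its position among finitely many numbers. Hence $\mathbb E\Psi((Z_k+r_k)_k)$ is smooth in the separate shifts $r_k$.

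Let $p_k$ be the conditional probability that $\Psi=1$ given all variables except $Z_k$. By monotonicity, $p_k=\Lambda(r_k-c)$ for some $c\in[-\infty,\infty]$ that does not depend on $r_k$. Therefore $\partial p_k/\partial r_k=p_k(1-p_k)$, which is the conditional variance of $\Psi$.

The Efron–Stein (1981) inequality bounds the variance of a function of independent variables by the sum of these expected conditional variances. Thus $g(r)=\mathbb P(Y^r_i(T)=1)$ satisfies
$$g'(r)=\sum_k\mathbb E[p_k(1-p_k)]\ge g(r)(1-g(r)).$$
Since $i$ has revised and $\varphi_i$ is bounded, $0<g<1$. So $(\operatorname{logit}g)'\ge1$, and integration from 0 to $t$ completes the proof. ∎

### B. Proof of Theorem 1

For $i\in U$ and $y\in\{0,1\}^U$, put
$$\ell_i(y)=\min\Big\{M,\ \min_{x:\,x_U\ge y}\operatorname{logit}G_i(x)\Big\}.$$
This function is finite and nondecreasing. Any $x,x'$ with $x_U\ge y$ and $x'_U\ge\mathbf 1-y$ cover $U$. For a sufficiently large constant $M$, (2) therefore gives
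$$\ell_i(y)+\ell_i(\mathbf 1-y)\ge2\log K.$$
Define $\varphi_i(y)=\frac12[\ell_i(y)-\ell_i(\mathbf 1-y)]$. Then $\varphi_i$ is nondecreasing, $\varphi_i(\mathbf 1-y)=-\varphi_i(y)$, and
$$\operatorname{logit}G_i(x)\ge\ell_i(x_U)\ge\varphi_i(x_U)+\log K.$$

Fix a schedule in which every member of $U$ revises infinitely often, as almost every schedule does. Divide time into consecutive rounds in each of which all members revise. Run two copies of $Y$, from $y$ and $\mathbf 1-y$, with the same variables $Z_k$.

In each round, there is a fixed positive probability that every member's last variable exceeds $\max_j\|\varphi_j\|_\infty$. The copies then agree forever, so they merge almost surely. By the symmetry of $\varphi$, their probabilities of $Y_i(T)=1$ add up to 1. Hence both tend to $1/2$.

Lemma 1 now gives $\liminf_T\mathbb P(X_i(T)=1)\ge K/(1+K)$, conditionally on the schedule and the initial profile. Draw the initial profile from $\pi$ and apply Fatou's lemma. ∎

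### C. Choice probabilities at large degree

Fix $q$ and let $H(a)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}$. For $u,\tau\in(0,1)$, define
$$J^0_\tau(u)=\min\{uH(a)+(1-u)H(c):\ a,c\in[0,1],\ (1-\tau)ua\le\tau(1-u)c\}.$$
Define $J^1_\tau(u)$ in the same way with the constraint reversed, and put $J_\tau=J^0_\tau-J^1_\tau$.

**Lemma 2.** *Consider a coordinator of degree $d$ and threshold $\tau$, a fraction $u$ of whose neighbors play 1. She chooses $e\in\{0,1\}$ with probability $\exp(-dJ^e_\tau(u)+o(d))$. This is uniform in her current action and in $(u,\tau)$ in compact subsets of $(0,1)^2$. The function $J_\tau(u)$ is continuous, has the sign of $u-\tau$, is nondecreasing in $u$, and is strictly decreasing in $\tau$.*

*Proof.* By Stirling's formula, she observes $aud$ ones and $c(1-u)d$ zeros with probability
$$\exp\big(-d[uH(a)+(1-u)H(c)]+O(\log d)\big).$$
Summing over at most $(d+1)^2$ outcomes gives the upper bound. For the lower bound, move a minimizer by $O(1/d)$ to an attainable outcome that satisfies the constraint strictly, and use uniform continuity of $H$.

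Both minimization problems have strictly feasible points, so their values are continuous in $(u,\tau)$. The objective vanishes only at $(q,q)$, which determines the sign of $J$. Monotonicity in $u$ is inherited from the choice probabilities.

Suppose that $u>\tau$. A minimizer for $J^0_\tau$ differs from $(q,q)$ and has $c>0$, since raising $c$ from 0 is feasible and lowers the objective. Raising $\tau$ makes the constraint strict at this point. A small move toward $(q,q)$ then lowers the objective, so $J^0$ strictly decreases. Symmetrically, lowering $\tau$ strictly decreases $J^1$ wherever it is positive. These two facts give strict monotonicity of $J$ in $\tau$. ∎

The same estimates hold for anti-coordinators with the two choices exchanged.

### D. Proofs of Theorem 2 and Corollary 1

Fix $i\in U$ and write $n=n_i$, $\sigma=\sigma_i$. In both parts $i$ has a neighbor in $S_1$, so $G_i>0$. Let $x,x'$ cover $U$, and let $a,a'$ count her neighbors playing 1 at these profiles. Then
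$$a+a'\ge2|N_i\cap S_1|+|N_i\cap U|=n+\sigma. \tag{S1}$$

**Part (i).** Let $p(a)=\mathbb P(\mathrm{Bin}(a,q)>\mathrm{Bin}(n-a,q))$, with independent binomials. This function is nondecreasing. We may assume that $x'_i=1$. Since $\tau_i\le1/2$,
$$G_i(x)\ge p(a),\qquad1-G_i(x')\le p(n-a')\le p(a-\sigma). \tag{S2}$$

Put $\kappa=q/\sqrt{1+12nq(1-q)}$. We claim that
$$\frac{p(v-1)}{1-p(v-1)}\le(1-\kappa)\frac{p(v)}{1-p(v)}\qquad(1\le v\le n). \tag{S3}$$
Let $D=\mathrm{Bin}(v-1,q)-\mathrm{Bin}(n-v,q)$ have mass function $f$, and let $A=\mathbb P(D\le0)$. Conditioning on whether the remaining neighbor is observed gives
$$1-p(v)=A-qf(0),\qquad p(v-1)=1-A-qf(1).$$

Let $k$ be a mode of $f$. Adding an independent uniform variable on $[0,1]$ to $D$ gives a density bounded by $f(k)$. Such a density has variance at least $1/(12f(k)^2)$. Hence $f(k)\ge(1+12\operatorname{Var}D)^{-1/2}$, and so $qf(k)\ge\kappa$.

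The function $f$ is log-concave, because $D$ is a translate of a sum of independent Bernoulli variables. There are two cases.

- If $k\ge0$, then $f(-j)f(k)\le f(0)f(k-j)$ for $j\ge0$. Summation gives $f(0)\ge f(k)A$. Thus $1-p(v)\le(1-\kappa)A\le(1-\kappa)(1-p(v-1))$.
- If $k<0$, then $f(1+j)f(k)\le f(1)f(k+j)$ for $j\ge0$. Summation gives $f(1)\ge f(k)(1-A)$. Thus $p(v-1)\le(1-\kappa)(1-A)\le(1-\kappa)p(v)$.

Together with $p(v-1)\le p(v)$, either inequality proves (S3).

Apply (S3) $\sigma$ times and use (S2). This gives (2) for player $i$ with $K^2=(1-\kappa)^{-\sigma}$. Theorem 1, applied with the smallest of these constants over $U$, proves part (i).

**Part (ii).** Put $a_*=\min(a,n-\lceil\alpha n\rceil)$ and $u=a_*/n$. For large $n$ we have $u\in[\alpha,1-\alpha]$. Also $a\ge a_*$, while (S1) and $a'\ge\alpha n$ give $a'\ge n-a_*$. By monotonicity and Lemma 2,
$$\operatorname{logit}G_i(x)+\operatorname{logit}G_i(x')\ge n\big[J_{1/2-\varepsilon}(u)+J_{1/2-\varepsilon}(1-u)-o(1)\big].$$
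By symmetry, $J_{1/2}(u)+J_{1/2}(1-u)=0$. Strict monotonicity in $\tau$ and compactness bound the bracket below by some $2c>0$ for large $n$. Apply Theorem 1 with $K=e^{cd}$. ∎

**Corollary 1.** Take $U=C$ in part (i). Since $qn_j\ge1$, each term in the maximum is at most
$$\exp\left(-\frac{\varepsilon qn_j}{2\sqrt{13qn_j}}\right)\le e^{-\varepsilon\sqrt{qd}/8}.\qquad∎$$

### E. Proof of Theorem 3

Write $m=|C|$ and $n=m+|R|$. Here $o(1)$ refers to the limit $\eta\to0$, $\min(d,d')\to\infty$, uniformly over networks. We may increase $\eta$ so that $\eta\ge1/\min(d,d')$. Put $\zeta=\sqrt\eta$. Counting conformist–rebel edges gives $|R|d'h_{RC}=mdh_{CR}$, so $n=o(md)$.

Let $I(s)=J_{1/2}((1+s)/2)$ for $0\le s<1$ and $I(s)=0$ for $s<0$. Suppose that a conformist's neighbors favor one action by a margin $s$, measured as a difference of fractions. By Lemma 2, she chooses the other action with probability $e^{-d(I(s)+o(1))}$. Define
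$$B(M)=\frac1{2h_{CC}}\int_0^{\max(M,0)}I(s)\,ds.$$

**Step 1: reaching consensus on 1.** We show that, from any profile, all conformists come to play 1 within $3n$ steps with probability at least
$$\exp\big(-md(B(M_0)+o(1))\big). \tag{S4}$$

A *sweep* of a set $W$ of players of one type consists of its members revising consecutively, in any order, and all choosing a prescribed action. The required activations have probability $|W|!/n^{|W|}\ge e^{-n}=e^{-o(md)}$.

Fix any order and split it into $O(1/\zeta)$ pieces, each containing a fraction $O(\zeta)$ of the type. Apply the mixing property to each piece and to the sets of conformists and rebels playing 1 when it starts. All but a fraction $O(\eta/\zeta)$ of the type then face a margin within $O(\zeta)$ of the *mean margin*, computed from the indices and the current frequencies. Every choice of a player $i$ has probability at least $q(1-q)^{n_i}$. So the exceptional players together contribute a factor of at least $e^{-o(md)}$.

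If the conformists' mean margin weakly favors 1, sweep those playing 0 to 1. The margin only improves, so this has probability $e^{-o(md)}$.

Otherwise, sweep the conformists playing 1 to 0, again with probability $e^{-o(md)}$. If fewer than $\lfloor y_0|R|\rfloor$ rebels play 1, sweep rebels from 0 to 1 until that number is reached. Their mean fraction of neighbors playing 1 stays at most $1/2$, so this too has probability $e^{-o(md)}$.

Finally, sweep all conformists to 1. After a fraction $s$ has moved, the mean margin for 0 is at most $M_0-2h_{CC}s+o(1)$. Since $\int_0^1I(M_0-2h_{CC}s)\,ds\le B(M_0)$, we obtain (S4).

**Step 2: the probability of escaping.** Start with all conformists playing 1. By monotone coupling, freezing all rebels at 0 can only increase the fraction $z$ of conformists playing 0. We work with this frozen process in Steps 2 and 3. Its mean margin for 1 is $M_1-2h_{CC}z$. Put $\iota(z)=I(M_1-2h_{CC}z)$.

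Choose $0<z_0<z_1<1$ and $\gamma\in(0,1/2)$ such that
$$M_1-2h_{CC}z_1>0,\qquad A:=(1-\gamma)\int_{z_0}^{z_1}\iota(z)\,dz>B(M_0).$$
If $M_1\le2h_{CC}$, this is possible because $B(M_1)>B(M_0)$. If $M_1>2h_{CC}$, then $M_0<0$ and $B(M_0)=0$, so it is again possible.

From a profile with $z\in[z_0,z_1]$, let a *block* last until $k=\lceil\zeta m\rceil$ distinct conformists have changed action. Let $j$ count those among them who switch to 0 at some time in the block. The others move from 0 to 1 and stay there. Hence $z$ increases by at most $(2j-k)/m$.

Fix a candidate set $W$ of $k$ conformists. Apply the mixing property to $W$ and to the set playing 0 at the start. Call the at most $2\eta m$ conformists excluded by it *exceptional*. Until someone outside $W$ changes action, every nonexceptional conformist chooses 0 with probability at most $p=e^{-d(\iota(z)-o(1))}$.

At each such step, a nonexceptional conformist switches to 0 with probability at most $mp/n$. At least $z_0m/2$ nonexceptional conformists outside $W$ play 0, so someone outside $W$ changes action with probability at least $z_0m/(4n)$. The probability that $v$ switches of the first kind precede any change outside $W$ is therefore at most $(4p/z_0)^v$. Summing over $W$ gives
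$$\mathbb P(j=v)\le2^m(4p/z_0)^{v-2\eta m}\le\exp\big(-d\,\iota(z)v+o(kd)\big).$$
The last step uses $\zeta d\to\infty$ and $\eta/\zeta\to0$.

Let $\Phi(z)=\exp\big((1-\gamma)md\int_0^z\iota\big)$, and let $z'$ be the value at the end of the block. For $0\le v\le k$ we have $(1-\gamma)(2v-k)-v\le-\gamma k$. Consequently,
$$\mathbb E\,\Phi(z')\le\Phi(z)\,(k+1)\exp\big(-\gamma\,\iota(z_1)kd+o(kd)\big)\le\Phi(z).$$

Whenever $z$ reaches $z_0$ and no run is in progress, start a *run* of consecutive blocks. End it when a block finishes outside $[z_0,z_1]$. By optional stopping, a run ends above $z_1$ with probability at most $\Phi(z_0+1/m)/\Phi(z_1)=e^{-md(A-o(1))}$.

Fix $A'\in(B(M_0),A)$ and put $T=\lceil e^{mdA'}\rceil$. Let $\vartheta$ be the first time at which $z>z_1+k/m$. At most $T$ runs start before time $T$, so $\mathbb P(\vartheta\le T)=o(1)$.

**Step 3: time spent near consensus.** Before $\vartheta$, all but $\eta m$ conformists face a margin for 1 that is bounded below by a positive constant. Hence the conditional expected increment of $z$ is at most $(-z/2+o(1))/n$. The process $z$ starts at 0 and is nonnegative. Summing the increments therefore gives
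$$\mathbb E\sum_{t<\min(\vartheta,T)}z(t)=o(T).$$
Together with Step 2, this shows that $\mathbb E\sum_{t<T}z(t)=o(T)$.

Now start the original process from its stationary distribution. By (S4), it reaches conformist consensus on 1 in expected time $o(T)$. By the strong Markov property and the coupling, its expected average of $z$ over $T$ steps is $o(1)$. This average equals the stationary mean. ∎

### F. Proof of Theorem 4

**Construction.** Take $d$ large with all $dh_{CY}$ integers. Put $k=h_{CC}d+1$ and $r=h_{CR}d$. A *town* consists of $L$ disjoint cliques of $k$ conformists, together with $r$ rebels. Each of these rebels is adjacent to all $Lk$ conformists of the town.

Put $D=Lk/h_{RC}$, and take $L$ large with all $Dh_{RY}$ integers. Use $h_{RR}D+1$ towns. Label the rebels of each town $1,\dots,r$, and join rebels that have the same label. Finally, add the required stubborn neighbors. The network has indices $h$, conformist degree $d$ and rebel degree $D$.

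Let every flexible player revise at rate 1 in continuous time, which does not change the stationary distribution. Fix a town. Let $Z(t)$ be the fraction of its conformists playing 1, and let $y(t)$ be the number of its rebels playing 1. By symmetry it suffices to bound the stationary mean of $Z$. We prove the upper bound, since exchanging the actions gives the lower one. We let $L\to\infty$ first and then $d\to\infty$.

**One clique.** Consider a single clique driven by an arbitrary deterministic, piecewise constant path $y$. Its state is the number $j\in\{0,\dots,k\}$ of members playing 1. By (1), for sufficiently small fixed $\delta>0$, all members face a margin for 0 bounded below by a positive constant whenever $j\le\delta k$, regardless of $y$. The same holds for action 1 when $j\ge(1-\delta)k$. The next three facts are uniform in $y$.

*(a) From any state, the clique visits $\{0,k\}$ within unit time with probability at least $e^{-o(d^2)}$.*

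Let $y_*$ be a median of $y$ on the unit interval. Suppose that $j+y_*+h_{CS_1}d\ge d/2$. At times when $y\ge y_*$, Lemma 2 shows that the upward rate is at least $e^{-o(d)}$ in every state from $j$ to $k-1$. These times have measure at least $1/2$, and the total jump rate is always at most $k$. So the clique moves straight up to $k$ with probability at least $e^{-k}(e^{-o(d)}/2)^k/k!$. In the opposite case it moves straight down with at least this probability.

*(b) For some $c>0$, a clique started at 0 or $k$ moves more than $\delta k$ away by time $t$ with probability at most $te^{-cd^2}$.*

For $j\le\delta k$, the upward rate is at most $ke^{-c_1d}$ for some $c_1>0$. The downward rate is at least $1/2$ unless $j=0$. With $\lambda=2ke^{-c_1d}$, the process $\lambda^{-j}$ is therefore a supermartingale while $1\le j\le\delta k$. An excursion from 0 thus exceeds $\delta k$ with probability at most $\lambda^{\delta k-1}\le e^{-cd^2}$. The expected number of excursions by time $t$ is at most $t$. The other endpoint is symmetric.

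Put $T_1=e^{cd^2/2}$. By (a) and (b), with probability $1-o(1)$ the clique visits an endpoint during any given interval of length $T_1$, and then stays within $\delta k$ of it for a further time $3T_1$.

*(c) Suppose that $y\equiv0$. From state 0, $\mathbb E[j(t)/k]=o(1)$ uniformly in $t$. From any state, the same holds for $t\ge T_2=e^{C_1d^2}$, where $C_1>c$ is a sufficiently large constant.*

Treat the rebels as members of $S_0$. The clique then has surplus $(h_{CR}-b)d$ for action 0. By Theorem 2(i), the stationary mean of $j/k$ is $o(1)$. Monotone coupling gives the first assertion. Every choice has probability at least $q(1-q)^d$, so from any state the clique hits 0 within unit time with probability at least $e^{-O(d^2)}$. This gives the second assertion.

**The town.** Observe the stationary process on $[-T_1,T]$, where $T=T_1+T_2$. The following three statements hold with probability $1-o(1)$.

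1. Throughout this interval, the empirical distribution of the $L$ cliques is within $o(1)$ of the law of one clique driven by the realized path $y$ and started from the empirical distribution at time $-T_1$. Indeed, the empirical distribution satisfies the same linear forward equation up to a martingale with variance $O_d(1/L)$. The claim follows from Doob's and Gronwall's inequalities.
2. Every rebel of the town who revises while $Z>\theta_++\delta$ chooses 0. More than a fraction $1/2+h_{RC}\delta$ of her neighbors then play 1. Moreover, $D\to\infty$, while the expected number of revisions by these rebels does not depend on $L$.
3. Each of the $r$ rebels revises in every subinterval of length $T_1$. The failure probability is $O(rTe^{-T_1/2})$.

Fix a realization with these properties. If $Z>\theta_++\delta$ throughout $[0,T]$, then $y=0$ on $[T_1,T]$. Fact (c) then gives $Z(T)=o(1)$.

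Otherwise, let $s$ be the supremum of the times in $[0,T]$ at which $Z\le\theta_++\delta$. Then $Z(s)\le\theta_++\delta+o(1)$, and $y=0$ from time $s+T_1$ to time $T$. Regard $s$ and $y$ as fixed, extend $y$ by 0 after $T$, and consider the driven clique.

With probability $1-o(1)$, it visits an endpoint during $[s-T_1,s]$ and stays within $\delta k$ of it until $s+2T_1$. That endpoint is $k$ with probability at most $Z(s)/(1-\delta)+o(1)$.

Suppose instead that the endpoint is 0. If $T\le s+2T_1$, then $j(T)\le\delta k$. If $T>s+2T_1$, then, outside an event of probability $o(1)$, the clique visits an endpoint during $[s+T_1,s+2T_1]$, and this endpoint must be 0. Fact (c) applies from that visit onward.

In all cases,
$$Z(T)\le\frac{\theta_++\delta}{1-\delta}+\delta+o(1).$$
Take expectations, and choose $\delta$ small, then $d$ large, then $L$ large. ∎

### G. Proofs of Theorem 5 and Proposition 1

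**Theorem 5.** The choice probabilities $G^\beta_i(x)$ lie in $(0,1)$ and are nondecreasing in $x$ and in $\beta$. By Lemma 2 and compactness, there are $c>0$ and $d_0$ such that
$$\operatorname{logit}G^{\beta+\varepsilon}_i(x)\ge\operatorname{logit}G^\beta_i(x)+cd$$
whenever $\beta,\beta+\varepsilon\in\mathcal B$.

The synchronous schedule is deterministic, and both chains are irreducible and aperiodic. Apply Lemma 1 with $\varphi_i=\operatorname{logit}G^\beta_i$ and let $T\to\infty$. The nondecreasing function $p_i(\beta)=\pi_\beta(x_i=1)$ then satisfies
$$\operatorname{logit}p_i(\beta+\varepsilon)\ge\operatorname{logit}p_i(\beta)+cd.$$

Let $\beta_i=\inf\{\beta\in\mathcal B:p_i(\beta)\ge1/2\}$, or $\max\mathcal B$ if this set is empty. If $\beta>\beta_i+\varepsilon$, then $p_i(\beta-\varepsilon)\ge1/2$, so $\operatorname{logit}p_i(\beta)\ge cd$. If $\beta<\beta_i-\varepsilon$, then $p_i(\beta+\varepsilon)<1/2$, so $\operatorname{logit}p_i(\beta)\le-cd$. ∎

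**Proposition 1.** Write $\tau=1/5$ and take $w<1/10$. The number $k$ of coordinators playing 1 is a birth–death chain. Put $u_k=\tau-2w+k/n$. Detailed balance and Lemma 2 give $\log(\pi(k+1)/\pi(k))=nJ_\tau(u_k)+o(n)$, uniformly in $k$. Hence
$$\log\frac{\pi(k)}{\pi(0)}=n^2\int_{\tau-2w}^{u_k}J_\tau(u)\,du+o(n^2).$$
The integral strictly decreases in $u_k$ up to $\tau$ and strictly increases afterward. The fraction playing 1 therefore tends to 1 if
$$\mathcal I=\int_{\tau-2w}^{\tau+3w}J_\tau(u)\,du$$
is positive, and to 0 if it is negative.

For fixed $q$, a second-order expansion of $H$ at $q$ gives
$$J_\tau(u)=\operatorname{sgn}(u-\tau)\,(A+o(1))(u-\tau)^2\quad\text{as }u\to\tau,\qquad A=\frac q{2(1-q)\tau(1-\tau)}.$$
For $q=1/2$ we thus have $\mathcal I=(19A/3+o(1))w^3$ as $w\to0$. Fix $w$ small enough that this is positive.

Now let $q\to1$ and put $\lambda=\log\frac1{1-q}$. Uniformly in $a$, we have $H(a)=\lambda(1-a)+O(1)$. Solving the resulting linear programs gives, uniformly on the interval of integration,
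$$\frac{J_\tau(u)}\lambda\longrightarrow\begin{cases}(u-\tau)/(1-\tau),&u\ge\tau,\\(u-\tau)/\tau,&u\le\tau.\end{cases}$$
Therefore
$$\frac{\mathcal I}\lambda\longrightarrow\frac{9w^2}{2(1-\tau)}-\frac{4w^2}{2\tau}=-\frac{35}8w^2<0.\qquad∎$$
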